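# WHY DO ONE-LAYER SPARSE AUTOENCODERS RECOVER INDEPENDENT STRENGTHS? A PROOF FROM CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse autoencoders (SAEs) are trained to reconstruct their inputs with little activation, and nothing in that objective names the features they are meant to find. Anonymous (2027) proved that, on a two-factor source, the joint law of co-occurring strengths decides whether the features are found. As the $L_1$ penalty vanishes, near-optimal affine-ReLU SAEs of any width recover every contribution under independent exponential strengths, and fail under a coupled law with the same marginals and covariance. We give a shorter, elementary and self-contained proof of the whole theorem. The recovery half uses only that each response is nonnegative and convex. Averaging over signs and changing variables in one integral replace the original's Gaussian scale mixtures, its separate analysis of positive intercepts and its compactness argument. The failure half follows by drawing both strengths from the same short interval. The theorem therefore also holds for convex encoders of any depth.

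## 1 INTRODUCTION

An SAE writes a hidden state as a nonnegative combination of learned directions, and its users treat the terms as contributions of separate features (Bricken et al., 2023). Many such combinations reconstruct the same inputs, and the sparsity penalty can favor one in which a latent absorbs part of another feature (Chanin et al., 2025).

A known generator lets one ask which combination the objective prefers. Dictionary learning gives local and algorithmic recovery guarantees (Gribonval & Schnass, 2010; Spielman et al., 2012), as well as sources whose generating dictionary is not the global $L_1$ minimizer (Wang et al., 2020). Anonymous (2027, Theorem 2) obtain both outcomes for SAEs of unrestricted width by changing only the dependence between two strengths.

Their proof, the only one we know, spends most of its effort on recovery. It tests each latent on inputs containing a single factor. Bounding that test takes a Gaussian scale-mixture representation for nonpositive encoder intercepts, a differential inequality for positive ones, and a compactness argument on the convex hull of the two cases. We keep the test and bound it without looking at the encoder's weights or intercept.

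The new proof makes three changes.

- **One bound for every convex response.** By Jensen's inequality, a response pays on a pair at least the larger of what it pays on the two factors alone. For exponential strengths, this gives an explicit charge for a decoder that leaves the generating axes (Lemma 3).
- **One inequality for directions and bias.** Summing the bound over latents controls the decoder directions and the output bias together. Recovery then follows by counting activation (Section 3.3).
- **A coupling with nothing to integrate.** Two strengths drawn from a common short interval keep their marginals and are nearly equal (Section 3.1).

Sections 2 and 3 contain the complete proof and rely on no cited result.

## 2 WHAT IS GENERATED, AND WHAT COUNTS AS RECOVERY

### 2.1 Which inputs occur

Fix orthonormal $u_1,u_2\in\mathbb R^n$ and parameters $\mu>0$, $0<p\le 1/2$ and $0\le c<1$. The input is

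$$X=x_1u_1+x_2u_2,\qquad x_i=Z_i\epsilon_iB_i. \tag{1}$$

The occurrences $Z_i\in\{0,1\}$ satisfy $\Pr(Z_i=1)=p$ and $\Pr(Z_1=Z_2=1)=pc$. Each sign $\epsilon_i$ is uniform on $\{-1,1\}$, and each magnitude $B_i$ is exponential with mean $\mu$. The four objects $Z=(Z_1,Z_2)$, $B=(B_1,B_2)$, $\epsilon_1$ and $\epsilon_2$ are independent.

Only the joint law of $B$ will vary. Whatever that law is, the signs give $X$ mean zero and covariance $2p\mu^2(u_1u_1^\top+u_2u_2^\top)$.

The four features have directions $w\in W=\{\pm u_1,\pm u_2\}$, strengths $\alpha_w=(w^\top X)_+$ and contributions $\alpha_ww$. We write $S_i$ for the singleton event that factor $i$ occurs alone, so $\Pr(S_i)=p(1-c)>0$.

### 2.2 What the loss charges, and what a group must supply

Let $\mathcal G$ be the class of affine-ReLU responses $x\mapsto(e^\top x+a)_+$, or any larger class of convex functions $\mathbb R^n\to[0,\infty)$. An SAE is a finite sum

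$$f=b+\sum_j d_jg_j(X),\qquad b\in\mathbb R^n,\quad \|d_j\|=1,\quad g_j\in\mathcal G.$$

We abbreviate $g_j(X)$ to $g_j$. The expected activation, mean residual and loss are

$$M=\sum_j\mathbb Eg_j,\qquad \rho=\mathbb E\|X-f\|,\qquad \mathcal L=\tfrac12\mathbb E\|X-f\|^2+\lambda M.$$

Let $C_\lambda$ be the infimum of $\mathcal L$ over all such SAEs, of all widths. A sequence of SAEs with $\lambda\to0$ is *near-optimal* if $\mathcal L\le C_\lambda+o(\lambda)$.

An *allocation* is a fixed array $\Omega_{wj}\ge0$ with $\sum_w\Omega_{wj}\le1$ for each $j$. It is a *disjoint grouping* if its entries are zero or one. Its contribution error is

$$\operatorname{Err}(\Omega)=\sum_{w\in W}\mathbb E\|\alpha_ww-v_w\|,\qquad v_w=\sum_j\Omega_{wj}d_jg_j.$$

## 3 WHY DO JOINT STRENGTHS REVERSE RECOVERY?

### 3.1 What a cheaper code rules out

**Two exact codes.** The generating code uses the directions $w\in W$ with responses $\alpha_w$. It reconstructs $X$ exactly with expected activation $M_{\rm gen}=2p\mu$. The rotated code uses the four directions $d=(\pm u_1\pm u_2)/\sqrt2$ with responses $(d^\top X)_+$, and is also exact. By the identity

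$$\tfrac12\big(|s+t|+|s-t|\big)=\max(|s|,|t|), \tag{2}$$

its total activation is $\sqrt2\max(|x_1|,|x_2|)$. Hence

$$M_{\rm rot}=\sqrt2\,p\,\big[2(1-c)\mu+c\,\mathbb E\max(B_1,B_2)\big]. \tag{3}$$

The rotated code and the next lemma are from Anonymous (2027). We include the lemma's proof.

**Lemma 1 (Activation budget).** *Suppose some SAE reconstructs $X$ exactly with finite expected activation $M_{\rm alt}$. Then every near-optimal sequence satisfies*

$$\rho\to0,\qquad \limsup M\le M_{\rm alt},\qquad \liminf\,\inf_\Omega\operatorname{Err}(\Omega)\ge M_{\rm gen}-M_{\rm alt}.$$

*Proof.* The first two claims follow from $\rho^2/2+\lambda M\le\mathcal L\le\lambda M_{\rm alt}+o(\lambda)$. Every allocation has $\sum_w\|v_w\|\le\sum_jg_j$, so $\operatorname{Err}(\Omega)\ge M_{\rm gen}-M$ by the triangle inequality. □

**Theorem 2 (Dependence reverses recovery).** *Consider the source (1).*

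*(a) If $B_1$ and $B_2$ are independent, every near-optimal sequence has disjoint groupings with $\operatorname{Err}(\Omega)\to0$.*

*(b) If $c>2-\sqrt2$, there is a law of $(B_1,B_2)$ with a positive joint density and the same exponential marginals under which every near-optimal sequence has $\liminf\inf_\Omega\operatorname{Err}(\Omega)>0$. The infimum is over all allocations, disjoint or fractional. The directions, occurrence probabilities and input covariance are those of (a).*

Taking $\mathcal G$ to be the affine-ReLU class gives Theorem 2 of Anonymous (2027) in full.

*Proof of (b).* Put $h=(c-2+\sqrt2)/4\in(0,1)$ and cut $[0,\infty)$ into intervals $I_k$ of length $h\mu$. Let $\varphi$ be the exponential density with mean $\mu$, and let $\pi_k=\int_{I_k}\varphi$.

Draw $B_1$ from $\varphi$. With probability $1-h$, draw $B_2$ from $\varphi$ conditioned on the interval containing $B_1$. Otherwise draw $B_2$ from $\varphi$ independently. The joint density

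$$\varphi(s)\varphi(t)\Big[h+(1-h)\sum_k\pi_k^{-1}\mathbf 1\{s,t\in I_k\}\Big]$$

is positive and symmetric, so $B_2$ also has density $\varphi$. The covariance is unchanged by Section 2.1.

The maximum of the two magnitudes is at most $B_1+h\mu$ in the first case and $B_1+B_2$ in the second. Thus $\mathbb E\max(B_1,B_2)\le(1+2h)\mu$, and (3) gives

$$M_{\rm rot}\le\sqrt2\,p\mu\,(2-c+2h)=(1-\sqrt2\,h)\,M_{\rm gen}.$$

Apply Lemma 1 to the rotated code. □

### 3.2 What one convex response must pay

The next lemma compares what a latent can supply on singletons with what it costs on the whole population.

**Lemma 3 (Off-axis latents overpay).** *Let $B_1,B_2$ be independent. Let $g\ge0$ be convex with $\mathbb Eg(X)<\infty$, and put $m_i=\mathbb E[g(X)\mid S_i]$. If $d$ is a unit vector and $w\in W$ is nearest to $d$, then*

$$p\sum_{i=1}^2|u_i^\top d|\,m_i\le\Big(1-\frac{1-c}2\,\|d-w\|^2\Big)\,\mathbb Eg(X). \tag{4}$$

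*Proof.* **Average over signs.** Define

$$F_i(s)=\tfrac12\big[g(su_i)+g(-su_i)\big]-g(0),\qquad Y_i=F_i(B_i),\qquad y_i=\mathbb EY_i=m_i-g(0).$$

Each $F_i$ is convex and nonnegative with $F_i(0)=0$, so $F_i(\theta s)\le\theta F_i(s)$ for $0\le\theta\le1$.

By Jensen's inequality, the average of $g(X)$ over $\epsilon_2$ is at least $g(x_1u_1)$. The average of $g(x_1u_1)$ over $\epsilon_1$ is $g(0)+Z_1Y_1$. The same holds with the factors exchanged, so

$$\mathbb E[g(X)\mid Z,B]\ge g(0)+\max(Z_1Y_1,Z_2Y_2). \tag{5}$$

**Bound the maximum.** We claim that

$$\mathbb E\max(Y_1,Y_2)\ge\sqrt{y_1^2+y_2^2}. \tag{6}$$

This is immediate if $y_1y_2=0$. Otherwise put $\theta=y_2/(y_1+y_2)$ and $A=\{y_1B_1<y_2B_2\}$. Independence gives $\Pr(A\mid B_1=s)=e^{-sy_1/(\mu y_2)}$. Substituting $s=\theta t$,

$$\mathbb E[Y_1\mathbf 1_A]=\frac1\mu\int_0^\infty F_1(s)\,e^{-s/(\theta\mu)}\,ds=\theta\,\mathbb EF_1(\theta B_1)\le\theta^2y_1.$$

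Likewise $\mathbb E[Y_2\mathbf 1_{A^c}]\le(1-\theta)^2y_2$. Since $\max(Y_1,Y_2)\ge Y_1\mathbf 1_{A^c}+Y_2\mathbf 1_A$,

$$\mathbb E\max(Y_1,Y_2)\ge y_1+y_2-\theta^2y_1-(1-\theta)^2y_2=y_1+y_2-\frac{y_1y_2}{y_1+y_2}.$$

The right side is positive and has square $y_1^2+y_2^2+\big(\frac{y_1y_2}{y_1+y_2}\big)^2$, which proves (6).

**Compare with the decoder.** Consider the norm $N(z)=(1-c)\|z\|_1+c\|z\|_2$ on $\mathbb R^2$, which satisfies $N(z)\le\|z\|_1$. Since $m=y+g(0)(1,1)$ and $2p\le1$, (5) and (6) give

$$\mathbb Eg(X)\ge g(0)+pN(y)\ge pN(m). \tag{7}$$

Let $\gamma=\max_i|u_i^\top d|=1-\|d-w\|^2/2$. The sum $\sum_i|u_i^\top d|\,m_i$ is at most $\gamma\|m\|_1$, and at most $\|m\|_2$ by Cauchy–Schwarz. It is therefore at most

$$(1-c)\gamma\|m\|_1+c\|m\|_2=N(m)-(1-c)(1-\gamma)\|m\|_1\le\big[1-(1-c)(1-\gamma)\big]N(m).$$

The bracket is nonnegative, so multiplying by $p$ and using (7) gives (4). □

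### 3.3 What the responses supply together

*Proof of Theorem 2(a).* Lemma 1, applied to the generating code, gives $\rho\to0$ and $\limsup M\le M_{\rm gen}$. Assign latent $j$ to a direction $w_j\in W$ nearest to $d_j$, and call this disjoint grouping $\Omega$. Write $b_i=u_i^\top b$.

**Singletons fix the directions and the bias.** On every input,

$$|x_i-b_i|\le\|X-f\|+\sum_j|u_i^\top d_j|\,g_j. \tag{8}$$

By (2), the left side has conditional mean $\mathbb E\max(B_i,|b_i|)=\mu+\psi(|b_i|)$ given $S_i$, where $\psi(t)=\mathbb E(t-B_1)_+$. Take the conditional mean of (8) given $S_i$, multiply by $p$ and sum over $i$. The residual contributes at most $\rho/(1-c)$, because the $S_i$ are disjoint and have probability $p(1-c)$. Applying Lemma 3 to each latent and rearranging gives

$$p\sum_i\psi(|b_i|)+\frac{1-c}2\sum_j\|d_j-w_j\|^2\,\mathbb Eg_j\;\le\;M-M_{\rm gen}+\frac{\rho}{1-c}. \tag{9}$$

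Both sums on the left are nonnegative, so both tend to zero. Since $\psi$ is increasing and positive on $(0,\infty)$, we get $b_1,b_2\to0$. Since $M$ is bounded, Cauchy–Schwarz gives $\sum_j\|d_j-w_j\|\,\mathbb Eg_j\to0$. Hence $\mathbb E\xi\to0$, where

$$\xi=\|X-f\|+|b_1|+|b_2|+\sum_j\|d_j-w_j\|\,g_j.$$

**Each group supplies its feature, and the budget leaves no surplus.** Let $G_w=\sum_{j:w_j=w}g_j$. For $w\in W$ we have $w^\top d_j\le\mathbf 1\{w_j=w\}+\|d_j-w_j\|$, and so $w^\top X\le G_w+\xi$. The right side is nonnegative, so $\alpha_w\le G_w+\xi$, and therefore

$$|G_w-\alpha_w|\le G_w-\alpha_w+2\xi.$$

Also $\sum_w\|G_ww-v_w\|\le\xi$. Summing over the four features and taking expectations gives

$$\operatorname{Err}(\Omega)\le M-M_{\rm gen}+9\,\mathbb E\xi. \tag{10}$$

Thus $\operatorname{Err}(\Omega)\to0$. □

## 4 CONCLUSION

Both halves of the theorem rest on the expected maximum of two strengths. When the strengths are nearly equal, their maximum barely exceeds either one, and the rotated code saves activation. When they are independent exponentials, the maximum is large enough that no convex response gains by serving both factors.

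The proof also shows what an encoder needs in order to break recovery under independence. By (9), every exact code with convex responses has $M\ge M_{\rm gen}$. The cheaper two-layer code of Anonymous (2027, Section 3.2) uses nonconvex responses such as $(x_1-|x_2|)_+$, and some nonconvexity is necessary. Depth alone does not suffice, since Theorem 2 covers input-convex networks (Amos et al., 2017) with nonnegative outputs.

## A WHERE THE TWO PROOFS DIFFER

Table 1: **What each step requires.** Labels beginning with E refer to Anonymous (2027).

| Task | Original proof | This proof |
|---|---|---|
| Compare pairs with singletons | Laplace law as a Gaussian scale mixture, Gaussian closure and a thresholded Gaussian moment, (E.3)–(E.4) | A sign average and one substitution, (5)–(6) |
| Handle positive intercepts | A second case, by differentiation in the intercept | No second case |
| Obtain an off-axis margin | The strictness bound (E.5), a convex hull and compactness | An explicit factor in (4) |
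| Pass from responses to the SAE | A dual field and a completed square, (E.1)–(E.2) | The triangle inequality (8) |
| Control the output bias | A further argument after the directions converge | A term of (9) |
| Build the coupled law | A circular quantile shift and its integrals, (E.14)–(E.15) | A shared interval |

### A.1 What the proof covers

We prove the main theorem of Anonymous (2027) over its entire parameter range, with arbitrary finite widths, free biases and the same mean absolute error. The two arguments extend beyond that theorem in different directions. Theirs also treats many factors with Gaussian scale-mixture coordinates and affine-ReLU responses (their Proposition E.1). Ours treats all nonnegative convex responses on the theorem's source. We do not reprove that proposition or their separate theorem on count penalties.

### A.2 How fast the error vanishes

The same inequalities give a rate that does not depend on width. Assume independent magnitudes, put $\delta=\mathcal L-C_\lambda$, and suppose $\tau=\lambda+\delta/\lambda\le1$. Constants below depend only on $p$, $c$ and $\mu$.

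From $\rho^2/2+\lambda M\le\lambda M_{\rm gen}+\delta$ we get $M\le M_{\rm gen}+\tau$ and $\rho=O(\sqrt\tau)$. The right side of (9) is at most

$$\frac\delta\lambda-\frac{\rho^2}{2\lambda}+\frac\rho{1-c}\le\frac\delta\lambda+\frac\lambda{2(1-c)^2}=O(\tau).$$

The function $\psi(t)=t-\mu+\mu e^{-t/\mu}$ is at least a positive constant times $\min(t,t^2)$ for $t\ge0$. Hence (9) and Cauchy–Schwarz give $\mathbb E\xi=O(\sqrt\tau)$, and (10) gives

$$\operatorname{Err}(\Omega)=O\big(\sqrt{\lambda+\delta/\lambda}\,\big).$$

## B RELATION TO PRIOR WORK

**What comes from the original proof.** The source, the recovery criterion and the affine-ReLU theorem are due to Anonymous (2027). We also reuse their rotated code, their activation budget and their device of mixing in independent draws to keep the density positive. The outline of the recovery half is theirs too: test each latent on singletons, group by nearest axis, and use the budget to exclude surplus activation. The new ingredients are the reduction to convexity in Lemma 3, its explicit margin, and the joint control of bias and directions in (9).

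**Classical ingredients.** The estimate behind (6) is equivalent to $\mathbb E\min(Y_1,Y_2)\le y_1y_2/(y_1+y_2)$. Comparisons of this kind, between the mean life of a series system and that of exponential components with the same means, are classical in reliability theory (Marshall & Proschan, 1970). We proved the needed case directly. The shared-interval coupling is a checkerboard approximation to perfect dependence, a standard construction for copulas (Li et al., 1998; Kulpa, 1999).

**Other recovery results.** Wang et al. (2020) study complete dictionaries and give a two-dimensional source whose generating dictionary is a sharp local minimum but not a global one. Dorrell (2026) derives necessary conditions for optimal nonnegative dictionaries when codes are chosen separately for each input. Peng et al. (2026) prove recovery of prevalent features under a fixed sparsity level and a lower restricted isometry condition. These settings differ from Theorem 2, where the width is unrestricted and the constraint that secures recovery is on the encoder.
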